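# Melting of a Floquet time crystal: Exact threshold in the random phase model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising system kicked by a transverse field $h=\pi/2$ has all its spins reversed once per period and is a Floquet time crystal. We determine where and how this crystal melts in the random phase model of Kos, Ljubotina and Prosen, in which the $2^\ell$ Ising phases of $\ell$ spins are independent and uniform. For $h=\pi/2+g/(\ell\ln\ell)$, with $g>0$ fixed and $\ell\to\infty$, we prove a sharp transition at $g_c=\pi^2/8$. Below $g_c$, typical eigenstates concentrate on two opposite configurations and period doubling lasts for an exponentially long time. Above $g_c$, they spread over exponentially many configurations, and we bound their fractal dimension and spin-glass order parameter explicitly. The bounds tend to the ergodic values as $g\downarrow g_c$. Hence the fractal dimension jumps from $0$ to $1$ at the threshold, and the order parameter from $1$ to $0$. The same proof locates the transition near $h=0$ at $g_c=\pi/2$, so the crystal tolerates $\pi/4$ of the perturbation that the static system does.

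## I. INTRODUCTION

A driven many-body system is a Floquet time crystal if it responds persistently at a multiple of the driving period [2,3]. The standard example is an Ising system whose spins are reversed once per period. A perfect pulse doubles the period trivially, so the interest lies in the tolerance to pulse errors. The error at which order is lost, and the nature of that transition, are known mostly from numerics and heuristic arguments [4,5].

Kos, Ljubotina and Prosen [1] met such a crystal at the boundary of their theory of many-body quantum chaos. In their random phase model (RPM), the spectral form factor $K(t)=\langle|\mathrm{tr}\,U^t|^2\rangle$ follows the random matrix ramp after a time $t^*=-\ln\ell/\ln|\cos2h|$. They noted that the expansion fails near the integrable point $h=0$ and near the time crystal $h=\pi/2$. Later work extended it to all Dyson classes [6] and treated the form factor of time crystals with perfect pulses [7]. Here we ask how far the crystal of Ref. [1] extends around $h=\pi/2$, and how it ends. The formula for $t^*$ gives no hint, since it stays polynomial in $\ell$ for every inverse polynomial error.

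This is a localization problem on the hypercube of spin configurations. On a tree with large branching number $\ell$ and density of levels $\varrho$, the critical hopping is $1/(4\varrho\,\ell\ln\ell)$. This was predicted by Abou-Chacra, Anderson and Thouless [8] and proved by Bapst [9], using the resonant delocalization of Aizenman and Warzel [10]. Mobility edges have since been established on the tree [11] and on random regular graphs [12]. On graphs with short loops the moment method [13,14] gives localization only, and Schenker's optimized version [15] misses the tree constant by a factor $e/2$.

For the quantum random energy model, the Hamiltonian relative of the RPM near $h=0$, the transition has been studied by forward scattering and Bethe lattice approximations [16–18]. Reference [18] argues that the tree value should hold on the hypercube. A jump to ergodic eigenstates is predicted on random regular graphs [19].

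We prove both sides of the transition of the crystal, together with the jump. Eliminating half of the phases turns the crystal into a scattering problem with random hopping. A first moment inequality with a sharp constant gives localization below the threshold. Above the threshold, the same inequality shows that loops stay negligible under exponentially weak absorption. We then count resonant paths, as in Refs. [9,10]. In place of a second moment estimate, we show that a resonant path can be read off from the wave it produces. This bounds the total probability of such paths and forces delocalization.

### A. The random phase model near its singular points

The propagator acts on $\mathcal N=2^\ell$ configurations $x\in\{0,1\}^\ell$:
$$U=VW,\qquad V=\exp\Big(ih\sum_{k=1}^\ell\sigma^{(1)}_k\Big),\qquad W=\mathrm{diag}(w_x).$$
The $w_x$ are independent and uniform on the unit circle, and $\langle\cdot\rangle$ denotes their average. Fix $g>0$, put $\epsilon=g/(\ell\ln\ell)$, and consider two cases:
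$$\text{crystal: }\ h=\tfrac\pi2+\epsilon,\ \ g_c=\tfrac{\pi^2}{8};\qquad\qquad \text{static: }\ h=\epsilon,\ \ g_c=\tfrac\pi2 .$$
The static case is included for comparison. We write $m=g/g_c$. Limits refer to $\ell\to\infty$, and constants $C$ do not depend on $\ell$.

Since $V$ commutes with spin flips, all initial configurations are equivalent. We start from $0=(0,\dots,0)$ and write $\bar x$ for the reverse of $x$. Let $p_t(y)=|(U^t)_{y0}|^2$, and let $q(y)=1-2|y|/\ell$ be the overlap with the initial configuration. The spin autocorrelation is $M(t)=\langle\sum_yp_t(y)q(y)\rangle$.

The spectrum is almost surely simple (Appendix A). For normalized eigenstates $\psi_n$, define the spin-glass order parameter and the fractal dimension by
$$Q=\frac1{\mathcal N\ell^2}\Big\langle\sum_{n,k,l}\big(\psi_n^*\sigma^{(3)}_k\sigma^{(3)}_l\psi_n\big)^2\Big\rangle,\qquad D=\frac{1}{\mathcal N\ln\mathcal N}\Big\langle\sum_{n,x}|\psi_n(x)|^2\ln\frac1{|\psi_n(x)|^2}\Big\rangle .$$
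Equivalently, $Q$ is the infinite time average of $\langle\sum_yp_t(y)q(y)^2\rangle$. Finally, let
$$I(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a),$$
which increases from $I(0)=0$ to $I(1)=\ln2$.

**Theorem 1.** Let $0<g<g_c$. Then $Q\to1$ and $D\to0$.

(a) For the crystal, $\langle\inf_t[p_t(0)+p_t(\bar0)]\rangle\to1$. There is $c=c(g)>0$ such that, uniformly in $1\le t\le e^{c\ell}$, we have $M(t)=(-1)^t+o(1)$, and $K(t)\ge(2-o(1))\mathcal N$ for even $t$.

(b) In the static case, $\langle\inf_tp_t(0)\rangle\to1$, and $K(t)\ge(1-o(1))\mathcal N$ uniformly in $t\ge1$.

**Theorem 2.** In either case, let $g>g_c$ and $0<s<I(g_c/g)$.

(a) Configurations with $|\psi_n(x)|^2>e^{-s\ell}$ carry a vanishing weight, on average over $n$ and the phases.

(b) If $a\in(0,1)$ satisfies $I(a)>\ln2-s$, then uniformly in $T\ge e^{s\ell}$,
$$\frac1T\sum_{t\ge0}\Big(1-\frac1T\Big)^t\sum_{y:\,|q(y)|\ge a}\langle p_t(y)\rangle\to0 .$$

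Consequently,
$$\liminf D\ge\frac{I(g_c/g)}{\ln2},\qquad \limsup Q\le a_*^2,\qquad\text{where } I(a_*)=\ln2-I(g_c/g).\tag{1}$$

Thus $D$ stays away from $0$, and $Q$ from $1$, for every $g>g_c$. Moreover, both jumps are as large as possible:
$$\lim_{g\downarrow g_c}\liminf_{\ell\to\infty}D=1,\qquad \lim_{g\downarrow g_c}\limsup_{\ell\to\infty}Q=0 .$$
We do not prove that $D\to1$ or $Q\to0$ at a fixed $g>g_c$.

## II. SCATTERING EXPANSION OF THE EIGENSTATES

Introduce a damping $r<1$ with $\eta=1-r^2\le1/\ell$. Let $\hat b_r$ be the wave injected at $0$:
$$\hat b_r(0)=1,\qquad \hat b_r(y)=rw_y(V\hat b_r)(y)\quad(y\ne0).$$
Almost surely it has a limit $\hat b_1$ as $r\to1$. For $r\le r'\le1$ and any function $\mathcal F\ge0$ of the moduli of the components, Appendix A gives
$$\eta\sum_{t\ge0}r^{2t}\langle p_t(y)\rangle=\big\langle|\hat b_r(y)|^2/\|\hat b_r\|^2\big\rangle,\tag{2}$$
$$\Big\langle\sum_n|\psi_n(0)|^2\mathcal F(\psi_n)\Big\rangle=\big\langle\mathcal F(\hat b_1/\|\hat b_1\|)\big\rangle,\tag{3}$$
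$$\|\hat b_r\|\le2\|\hat b_{r'}\|.\tag{4}$$

*Elimination of half of the phases.* For the crystal, let $\mathbb G$ be the folded cube, whose vertices are the pairs $\{x,\bar x\}$. Represent each pair by its member with $x_\ell=0$. We call $w_x$ its active phase and $w'_x=w_{\bar x}$ its frozen phase.

Write $d(x,y)$ for the distance on $\mathbb G$, $x\sim y$ for adjacency, and $P$ for the transition matrix of the simple random walk. Then $\ell P=A_1+A_2$, with $A_1=\sum_{k<\ell}\sigma_k^{(1)}$ and $A_2=\prod_{k<\ell}\sigma^{(1)}_k$. As on the cube, a vertex at distance $d<\ell/2-1$ from $y$ has $d$ neighbours at distance $d-1$ and the rest at distance $d+1$.

After a factor $i^\ell$ is absorbed into the phases,
$$V=\begin{pmatrix}V_0&V_1\\V_1&V_0\end{pmatrix},\qquad V_0=i\sin\epsilon\,A_2e^{i\epsilon A_1},\qquad V_1=\cos\epsilon\,e^{i\epsilon A_1}.$$
Write $\hat b_r=(b,b')$. The equations on the frozen half give $b'=\mathcal Tb$, and the active half of $V\hat b_r$ is $Sb$, where
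$$\mathcal T=(1-rW'V_0)^{-1}rW'V_1,\qquad S=V_0+V_1\mathcal T .$$
The matrix $S$ is symmetric and independent of the active phases. Unitarity of $V$ gives $\|b\|^2-\|Sb\|^2=\eta\|\mathcal Tb\|^2/r^2$ for every $b$. Since $\|V_0\|\le\epsilon$,
$$0\le\|b\|^2-\|Sb\|^2\le2\eta\|b\|^2.\tag{5}$$
To first order in $\epsilon$,
$$S=rW'+i\epsilon\big[r(A_1W'+W'A_1)+A_2+r^2W'A_2W'\big]+\cdots .$$
Accordingly, put $J_{xy}=|w'_x+w'_y|$ on the edges of $A_1$, and $J_{xy}=|1+w'_xw'_y|$ on those of $A_2$. Given the frozen phase at one end, $J_{xy}$ is distributed as $2|\cos\theta|$ with $\theta$ uniform. Its mean is $4/\pi$.

With $u=\epsilon\ell P$, the series of $V_0$ and $V_1$ are dominated entrywise by $e^u-1$ and $e^u$. Hence the series of $\mathcal T$ is dominated by $e^u/(2-e^u)$. The terms of order $k\ge1$ in $\mathcal T$ and $S$ are therefore bounded by $(\kappa P)^k$, where $\kappa=C\epsilon\ell\to0$. Since $P^k(x,y)\le1/\ell$, we have, uniformly in the frozen phases,
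$$|S_{xy}|\le\bar S_{xy}:=\sum_{k\ge1}\kappa^kP^k(x,y)\quad(x\ne y),\qquad |S_{xy}|=\epsilon\,(J_{xy}+o(1))\quad(x\sim y).\tag{6}$$

In the static case, take $\mathbb G$ to be the cube, $S=V$ and $J=1$, with no frozen phases. Equations (5) and (6) still hold. In both cases
$$m=\frac{2g}{\pi}\langle J\rangle .$$
From now on, $\mathrm E$ and $\Pr$ refer to the active phases, with the frozen ones fixed.

*Opening sites.* For $B\subset\mathbb G$, let $W_B$ be the matrix of active phases with the entries in $B$ set to zero. For $x,y\in B$, define
$$G^B=(1-rW_BS)^{-1}rW_B,\qquad b^{x,B}=e_x+G^BSe_x,\qquad \tau^B_{xy}=(Sb^{y,B})(x).$$
Both $G^B$ and $\tau^B$ are symmetric. Abbreviate $b^x=b^{x,\{x\}}$, so that $b^0$ is the active part of $\hat b_r$.

Any solution of $b(y)=rw_y(Sb)(y)$ off $B$ equals $\sum_{x\in B}b(x)\,b^{x,B}$. We call this the superposition rule. Also, Eq. (5) gives the flux balance
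$$0\le1-\sum_{y\in B}|\tau^B_{yx}|^2\le4\eta\|b^{x,B}\|^2.\tag{7}$$
Let $z\notin B$ and $B'=B\cup\{z\}$. The Schur complement formula for $(rW)^{-1}-S$, restricted to the complement of $B$, reads
$$G^B=G^{B'}+\zeta\,b^{z,B'}(b^{z,B'})^{\mathsf T},\qquad \zeta=\big((rw_z)^{-1}-\tau^{B'}_{zz}\big)^{-1}.\tag{8}$$
Only $\zeta$ depends on $w_z$, and $|\zeta|\ge1/3$. In particular,
$$G^Be_z=\zeta\,b^{z,B'},\qquad b^{x,B}=b^{x,B'}+\tau^{B'}_{xz}\,\zeta\,b^{z,B'}.\tag{9}$$

We need four facts about the average over $w_z$ alone (Appendix A). Here $\tau=\tau^{B'}_{zz}$.

- **(Z1)** $\mathrm E|\zeta|^2=r^2/(1-r^2|\tau|^2)$.
- **(Z2)** $\Pr(|\zeta|>u)\le1/u$, and $\mathrm E\min(|\zeta|,u)\le\pi^{-1}\ln u+2$ for $u\ge1$.
- **(Z3)** $1/|\zeta|$ has density at least $1/\pi$ on $[1/r-|\tau|,\,1]$.
- **(Z4)** For fixed vectors $\alpha,\beta$, we have $\Pr(\|\zeta\beta\|>u\|\alpha+\zeta\beta\|)\le C/u$.

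Equations (7), (9) and (Z1) imply
$$\mathrm E|b^x(z)|^2\le1,\tag{10}$$
already after averaging over $w_z$. The same argument on the full cube, with $S=V$, gives $\langle|\hat b_r(z)|^2\rangle\le1$.

*The first moment.* Put $f(x,y)=\mathrm E|b^x(y)|\le1$. The waves are holomorphic in the active phases, so averaging over a phase sets it to zero. Hence
$$\mathrm E|b^{x,B}(y)|\le f(x,y).\tag{11}$$
The terms of the Neumann series of $G^\emptyset$ have different degrees in $w$ and are therefore orthogonal. With Eq. (9), this gives
$$\sum_xf(x,y)^2\le9\sum_x\mathrm E|G^\emptyset(y,x)|^2\le9/\eta.\tag{12}$$

**Lemma 1.** There is a deterministic $\nu\to0$ such that, with $L(x,z)=(\frac{2g}\pi J_{xz}+2\nu)P(x,z)$, we have entrywise, for every $n$,
$$f\le\sum_{j<n}L^j+L^n\tilde f.\tag{13}$$
Here $0\le\tilde f\le2$, and the columns of $\tilde f$ have Euclidean norm at most $6\eta^{-1/2}$.

*Proof.* Let $x\ne y$. For $z\ne x$ put $v_z=|S_{zx}|$, omitting those $z$ for which it vanishes. Let $\zeta_z$ be the factor (8) for $B=\{x\}$, and call $z$ sharp if $|\zeta_z|>v_z^{-2}$.

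If no site is sharp, we use
$$b^x(y)=\sum_zS_{zx}\,\zeta_z\,b^{z,\{x,z\}}(y).$$
By (Z2) and (11), this event contributes at most $\sum_zv_z(\frac2\pi\ln\frac1{v_z}+2)f(z,y)$ to $f(x,y)$.

If $z$ is sharp, we use the second identity in (9) instead. Given the other phases, this event has probability at most $v_z^2$. By Cauchy–Schwarz, (10) and (11), it contributes at most $v_z^2f(x,y)+v_zf(z,y)$. Altogether,
$$\Big(1-\sum_zv_z^2\Big)f(x,y)\le\sum_z\Phi(v_z)f(z,y),\qquad \Phi(v)=v\Big(\frac2\pi\ln\frac1v+3\Big).$$

By (6), $\sum_zv_z^2=o(1)$, and $\Phi(v_z)=\frac{2g}{\pi\ell}(J_{xz}+o(1))$ for $z\sim x$. The function $\Phi$ is increasing and subadditive on $[0,1]$, and nonzero entries of $P^k$ are at least $\ell^{-k}$. So for $z\not\sim x$,
$$\Phi(v_z)\le\sum_{k\ge2}3k\ln\ell\;\kappa^kP^k(x,z)\le\sum_{k\ge2}\big(C/\sqrt{\ln\ell}\,\big)^kP^k(x,z).$$

Thus, for a suitable $\nu\to0$ and $\tilde f=(1-\nu P)^{-1}f$, we have $f\le\mathbb 1+(L-2\nu P)f+\nu P\tilde f$. Since $\tilde f=f+\nu P\tilde f\ge f$, it follows that $\tilde f\le\mathbb 1+L\tilde f$. Iteration gives (13). The bounds on $\tilde f$ follow from $f\le1$ and (12). ∎

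The frozen phases are averaged by the following estimate, proved in Appendix B.

**Lemma 2.** Fix $A>0$ and $\theta\in(0,1)$. For large $\ell$, all $j\le A\ell$, all $x$ and all $Y\subset\mathbb G$,
$$\langle L^j(x,Y)\rangle\le2\,(me^\theta)^j\,P^j(x,Y)^{1-\theta}.$$

## III. BELOW THE THRESHOLD: THE CRYSTAL SURVIVES

We prove Theorem 1. Since $m<1$, we can choose $\theta\in(0,1)$ with $me^{2\theta}<1$. Apply Lemmas 1 and 2 with $n=\lfloor A\ell\rfloor$ and $A$ large. Uniformly in $r$,
$$\sum_ye^{\theta d(0,y)}\langle f(0,y)\rangle\le2\sum_{j\ge0}(me^{2\theta})^j+4\,(2e^\theta)^\ell(me^\theta)^n\le C.\tag{14}$$
For $y\ne0$ we have $b^0(y)=\tau\zeta$, where $\tau=\sum_{z\ne y}S_{yz}b^{0,\{0,y\}}(z)$. By (Z2), the average of $\min(1,|\tau\zeta|^2)$ over $w_y$ is at most $2|\tau|$. Therefore
$$\sum_{y\ne0}\big\langle\min(1,|b^0(y)|^2)\big\rangle\le2\sum_{y,z}\bar S_{yz}\langle f(0,z)\rangle\le C\kappa\to0.\tag{15}$$
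Both bounds pass to $r=1$ by Fatou's lemma.

Let $\Pi$ project on $\{0,\bar0\}$ for the crystal, and on $\{0\}$ in the static case. Equation (15) and $\|\mathcal T-rW'\|\le2\kappa$ show that $\|(1-\Pi)\hat b_1\|\to0$ in probability. A distribution with weight $\delta$ outside two points has entropy at most $\ln4+\delta\ln\mathcal N$. So Eq. (3), with $\mathcal F$ the entropy, gives $D\to0$.

Put $\pi_n=\|\Pi\psi_n\|^2$. Equation (3) also gives $\langle\sum_n\pi_n(1-\pi_n)\rangle\to0$. This sum is the squared Hilbert–Schmidt distance from $\Pi$ to $\sum_n\pi_n\psi_n\psi_n^*$, which commutes with $U$. Hence
$$\Big\langle\sup_t\|(1-\Pi)U^te_0\|^2\Big\rangle\to0.\tag{16}$$
This proves the statements about $p_t$, and $Q\to1$.

It remains to determine which of $0,\bar0$ the crystal occupies. The entrywise bound on $\mathcal T$ extends (14) to the frozen half. By (3), $\langle\sum_n|\psi_n(0)\psi_n(y)|\rangle=\langle|\hat b_1(y)|\rangle$. Thus
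$$\Delta:=\sup_t\sum_{|q(y)|\le1/2}|(U^t)_{y0}|\qquad\text{satisfies}\qquad\langle\Delta\rangle\le Ce^{-\theta\ell/4}.$$

The diagonal operator $\Sigma=\mathrm{sgn}\,q$ anticommutes with the perfect pulse. On vectors supported in $|q|>1/2$, only orders above $\ell/4$ in $\exp(i\epsilon\sum_k\sigma_k^{(1)})$ contribute to $\Sigma U+U\Sigma$, and their total norm is below $e^{-\ell}$. Telescoping gives
$$\|\Sigma U^te_0-(-1)^tU^te_0\|\le t\,(e^{-\ell}+2\Delta).$$
Take $c<\theta/4$. Together with (16), this shows that for $t\le e^{c\ell}$ the state concentrates on $0$ at even times and on $\bar0$ at odd times. Hence $M(t)=(-1)^t+o(1)$.

Finally, write $\mathrm{tr}\,U^t=\sum_{\mathbf n}c_{\mathbf n}\prod_xw_x^{n_x}$, where $\sum_xn_x=t$. Then $K(t)=\sum|c_{\mathbf n}|^2$ and $w_x\partial_{w_x}\mathrm{tr}\,U^t=t\,(U^t)_{xx}$. The sum of $(n_x+n_{\bar x})^2$ over pairs is at most $t^2$, and so is $\sum_xn_x^2$. It follows that
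$$K(t)\ge\frac{\mathcal N}{\mathrm{tr}\,\Pi}\,\big\langle|\mathrm{tr}\,\Pi U^t|^2\big\rangle .$$
This proves (b). For the crystal, $Ue_0$ is within $o(1)$ of a unit multiple of $e_{\bar0}$. Since $U$ commutes with $U^t$, we get $(U^t)_{\bar0\bar0}=(U^t)_{00}+o(1)$, which proves (a). ∎

## IV. ABOVE THE THRESHOLD: RESONANCES MELT THE CRYSTAL

Throughout this section $m>1$, $0<s<I(1/m)$, and
$$\eta=e^{-s\ell},\qquad R=\lceil\ln^4\ell\rceil .$$

**Proposition 3.** With probability $1-o(1)$ over all phases, $\eta\|b^0\|^2\ge\exp(-\ln^6\ell)$.

*Proof of Theorem 2.* By Proposition 3 and (4), with probability $1-o(1)$,
$$\|\hat b_{r'}\|^2\ge\tfrac14e^{s\ell-\ln^6\ell}\qquad\text{for all } r'\in[r,1].$$
Use this at $r'=1$ with a slightly larger $s$. Since $\hat b_1(0)=1$, Eq. (3) gives (a).

For (b), take $r'^2=1-1/T$ in (2). At most $2^{\ell+1}e^{-\ell I(a)}$ configurations have $|q|\ge a$, and each has $\langle|\hat b_{r'}(y)|^2\rangle\le1$. The expression in (b) is therefore at most
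$$o(1)+8\exp\big[\ell(\ln2-I(a)-s)+\ln^6\ell\big]\to0 .$$
Equation (1) follows from (a) and from the limit $T\to\infty$ in (b), on letting $s\uparrow I(1/m)$. ∎

*Loops.* For distinct $x,y\in B$, define the indirect coupling
$$\mu^B_{xy}=|S_{xy}|\,1_{x\not\sim y}+\sum_{z\notin B}|S_{xz}|\,|b^{y,B}(z)| .$$
It bounds $|\tau^B_{xy}-S_{xy}1_{x\sim y}|$. Let $F(d)=(12md/\ell)^d$ for $1\le d\le R$, with $F(0)=1$ and $F(d)=F(R)$ for $d>R$.

**Lemma 4.** Fix a vertex $x_0$. Outside a set of frozen phases of probability at most $\ell^{-R}$, the following holds for all distinct $x,y$ within distance $R+1$ of $x_0$ and all $B\ni x,y$:
$$f(x,y)\le2F(d(x,y)),\qquad \mathrm E\,\mu^B_{xy}\le C\epsilon\ell\,F(\max\{d(x,y),2\}).$$

The proof is in Appendix C. It is the only place where $s<I(1/m)$ is used. We call the remaining frozen phases regular at $x_0$.

Fix small $\delta,J_0\in(0,1/4)$ so that, with $\hat J=J\,1_{J\ge J_0}$,
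$$m_1:=(1-\delta)\frac{2g}\pi\langle\hat J\rangle>1 .$$

**Lemma 5.** Let the frozen phases be regular at $x_0$. Let $x\in B$ and $z\notin B$ be neighbours within distance $R+1$ of $x_0$, with $J_{xz}\ge J_0$. Then
$$\Pr\big(\|G^Be_z\|>\ell^5\|b^{x,B}\|\big)\le\frac C{\ell\ln\ell}.$$

*Proof.* Put $\tau=\tau^{B\cup\{z\}}_{xz}$. By (9) and (Z4), $|\tau|\,\|G^Be_z\|\le\ell^2\|b^{x,B}\|$ except with probability $C/\ell^2$.

The function $\tau$ is holomorphic in the active phases and equals $S_{xz}$ when they all vanish. Jensen's inequality gives $\mathrm E\ln|\tau/S_{xz}|\ge0$. By Lemma 4,
$$\mathrm E\ln_-|\tau/S_{xz}|\le\mathrm E\ln_+|\tau/S_{xz}|\le\mathrm E\,\mu^{B\cup\{z\}}_{xz}/|S_{xz}|\le C/\ell .$$
So $|\tau|\ge|S_{xz}|/\ell\ge\ell^{-3}$ except with probability $C/(\ell\ln\ell)$. ∎

*Paths.* A path of length $j\le R$ is a sequence $x_0,\dots,x_j$ that flips $j$ distinct spins. There are $(1-o(1))\ell^j$ paths from each vertex. Let $\mathbb Q_j$ be the law under which the path, including its starting point, is uniform, and the phases have density
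$$\prod_{k=1}^j\hat J_{x_{k-1}x_k}/\langle\hat J\rangle .$$
This law is invariant under reversal of the path. The density is at most $C^R$, so the frozen phases are regular at $x_0$ with $\mathbb Q_j$-probability $1-o(1)$.

If we forget the last step of $\mathbb Q_{j+1}$, we obtain $\mathbb Q_j$ reweighted by an average of $\ell-j$ bounded, conditionally independent variables of mean one. Consequently, under $\mathbb Q_R$,
$$\text{the phases and the first $j$ steps have law $\mathbb Q_j$, up to $CR/\sqrt\ell$ in total variation.}\tag{17}$$

For a path of length $j$, write $B_k=\{x_0,\dots,x_k\}$, $\phi_k=b^{x_k,B_j}$ and $\mu_{kl}=\mu^{B_j}_{x_kx_l}$. Call $(k,z)$ exceptional if $k<j$, $z\notin B_j$, $z\sim x_k$, $J_{x_kz}\ge J_0$ and $\|G^{B_j}e_z\|>\ell^6\|\phi_j\|$. Let $\mathcal E_j$ be the event that:

- **(E1)** $\sum_{k<l}\ell^{(1-\delta)(l-k-1)}\mu_{kl}\le\epsilon\,\ell^{-\delta/2}$;
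- **(E2)** $\|\phi_k\|\le4\|\phi_j\|$ for all $k$;
- **(E3)** there are at most $R/\sqrt{\ln\ell}$ exceptional pairs;
- **(E4)** $\eta\|\phi_j\|^2\le e^{-R}$.

This event does not involve the active phases on the path. It says that loops and absorption are both too weak to spoil a resonance along the path.

**Lemma 6.** Uniformly in $R/2\le j\le R$, we have $\mathbb Q_j(\mathcal E_j)\le m_1^{-j}e^{o(R)}$.

*Proof.* Fix a path with all $J_{x_{k-1}x_k}\ge J_0$. Fix all phases except the active ones on the path, so that $\mathcal E_j$ holds. Put
$$\chi_k=b^{x_k,B_k},\qquad \tau_k=\tau^{B_k}_{x_kx_k},\qquad \zeta_k=\big((rw_{x_k})^{-1}-\tau_k\big)^{-1},\qquad v_k=|S_{x_{k-1}x_k}|\ge\epsilon J_0/2 .$$
Among the remaining phases, $\chi_k$ and $\tau_k$ depend only on $w_{x_i}$ with $i>k$. Define
$$\xi_k=\ln(v_k|\zeta_k|),\qquad Y_{kl}=\exp(\xi_{k+1}+\dots+\xi_l),\qquad Y_{kk}=1 .$$
Let $n_0=\lceil12\sqrt R\rceil$, so that $n_0\ln\ell=o(R)$. Let $\Xi\subset\mathbb R^j$ be given by
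$$|\xi_k|\le(1-\delta)\ln\ell,\qquad |\xi_k+\dots+\xi_{j-n_0}|\le\tfrac{n_0}8\ln\ell\qquad(k\le j-n_0),$$
$$0\le\xi_k-\tfrac12\ln\ell\le1\qquad(k>j-n_0).$$
By Kolmogorov's maximal inequality, $\Xi$ has volume at least $\frac12[2(1-\delta)\ln\ell]^{j-n_0}$. On $\Xi$,
$$\ell^{1/2}\le Y_{kj}\le\ell^{n_0}\quad(k<j),\qquad Y_{kj}\ge\ell^{3n_0/8}\quad(k\le j-n_0).\tag{18}$$

*Step 1: the shape of the wave.* Suppose $\xi_{k+1},\dots,\xi_j$ are the last coordinates of a point of $\Xi$. We claim that
$$|\chi_k(x_l)|=(1+o(1))Y_{kl}\quad(l\ge k),\qquad \|\chi_k\|=(1+o(1))Y_{kj}\|\phi_j\|.\tag{19}$$
Iteration of (8) and the superposition rule give
$$G^{B_k}=G^{B_j}+\sum_{i>k}\zeta_i\,\chi_i\chi_i^{\mathsf T},\qquad \chi_i=\sum_{l\ge i}\chi_i(x_l)\phi_l.\tag{20}$$
Apply the first identity to $Se_{x_k}$ and separate the direct hop:
$$\chi_k=\phi_k+S_{x_kx_{k+1}}\zeta_{k+1}\chi_{k+1}+\sum_{i>k}c_{ki}\chi_i,\qquad |c_{ki}|\le\bar c_{ki}:=|\zeta_i|\sum_{l\ge i}\mu_{kl}|\chi_i(x_l)| .$$
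Assume inductively that $|\chi_i(x_l)|\le2Y_{il}$ for $i>k$. The ratio $Y_{il}/Y_{k,i-1}$ has $l-k-1$ factors, each at most $\ell^{1-\delta}$. So (E1) gives
$$\sum_{i>k}\frac{\bar c_{ki}}{Y_{ki}}\le\sum_{k<i\le l}\frac{2\mu_{kl}}{v_i}\,\frac{Y_{il}}{Y_{k,i-1}}\le\vartheta:=CR\,\ell^{-\delta/2}.\tag{21}$$
Evaluate the expansion of $\chi_k$ at $x_l$ with $l>k$. It shows that $|\chi_k(x_l)|/Y_{kl}$ differs from $|\chi_{k+1}(x_l)|/Y_{k+1,l}$ by at most $2\vartheta$. Since $\chi_l(x_l)=1$ and $R\vartheta\to0$, the induction closes and gives the first part of (19). The second follows because, by (E2) and (18), the term $l=j$ dominates the superposition in (20).

*Step 2: the probability of the resonance.* Under the same supposition, for $k\ge1$, conditions (E1) and (E4) give
$$\sum_{i<k}|(S\chi_k)(x_i)|\le v_k+2\sum_{i<k\le l}\mu_{il}Y_{kl}\le C\epsilon,\qquad \eta\|\chi_k\|^2\le2\ell^{2n_0}e^{-R}\le\epsilon^2 .$$
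The flux balance (7) then yields $1/r-|\tau_k|\le C\epsilon^2$. The required values $1/|\zeta_k|=v_ke^{-\xi_k}$ lie in $[C\epsilon^2,1]$. By (Z3), the conditional density of $\xi_k$ on $|\xi_k|\le(1-\delta)\ln\ell$ is at least $v_ke^{-\xi_k}/\pi$. Revealing the phases from $x_j$ back to $x_1$ and using (18), we obtain
$$\Pr(\xi\in\Xi)\ge\ell^{-n_0}\,\mathrm{vol}(\Xi)\prod_{k=1}^j\frac{v_k}\pi\ge e^{-o(R)}\Big(\frac{m_1}\ell\Big)^j\prod_{k=1}^j\frac{\hat J_{x_{k-1}x_k}}{\langle\hat J\rangle}.\tag{22}$$

*Step 3: reading off the path.* Consider a walker who knows all the phases but not the path. After visiting $x_0,\dots,x_k$, it regards a neighbour $z\notin B_k$ of $x_k$ as a candidate if
$$J_{x_kz}\ge J_0\qquad\text{and}\qquad|S_{x_kz}|\,\|G^{B_k}e_z\|\ge\tfrac12\|b^{x_k,B_k}\| .$$
It moves to a uniformly chosen candidate, and stops if there is none.

Let $\xi\in\Xi$ and $k<j-n_0$. The site $x_{k+1}$ is a candidate, by (9) and (19). Any other neighbour $z\notin B_k$ lies off the path, and (20) gives
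$$|S_{x_kz}|\,\|G^{B_k}e_z\|\le\|G^{B_j}e_z\|+\sum_{i>k}\bar c_{ki}\|\chi_i\| .$$
The sum is $o(\|\chi_k\|)$, by (19) and (21). By (18), so is the first term, unless $(k,z)$ is exceptional. By (E3), a walker started at $x_0$ therefore follows the first $j-n_0$ steps of the path with probability at least $\exp(-R/\sqrt{\ln\ell})$.

For fixed phases and a fixed start, the probabilities of following the first $j-n_0$ steps sum to at most $\ell^{n_0}$ over all paths of length $j$. Average this bound over the phases and the start, and use (22):
$$\ell^{n_0}\ge e^{-o(R)}\,m_1^{\,j}\,\mathbb Q_j(\mathcal E_j).$$
This proves the lemma. ∎

*Proof of Proposition 3.* Work under $\mathbb Q_R$ and put $N_*=\max_k\|b^{x_k,B_R}\|$. With probability $1-o(1)$, the following statements hold together.

1. Every initial segment of the path satisfies (E1). Indeed, by Lemma 4, the sum in (E1) has mean at most $CR\epsilon\ell^{-\delta}$.
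2. We have $|b^{x_k,B_j}(x_i)|\le\ell^{-1/2}$ for all $k\le j<i$. Each of these quantities has mean at most $C/\ell$.
3. We have $|G^{B_j}(x_i,z)|\le\ell^3$ for all $j<i$ and all sites $z$ off the path and adjacent to it. By (9), (10) and (Z2), each bound fails with probability at most $2/\ell^2$.
4. At most $R/\sqrt{\ln\ell}$ pairs $(k,z)$ with $z\notin B_R$, $z\sim x_k$ and $J_{x_kz}\ge J_0$ have $\|G^{B_R}e_z\|>\ell^5N_*$. This follows from Lemma 5 and Markov's inequality.
5. We have $\|b^{x_{k+1},B_{k+1}}\|\le3\ell^5\|b^{x_k,B_k}\|$ for all $k<R$, by Lemma 5 and (9).

Let $j$ attain the maximum $N_*$. For $k\le j$ and $z\notin B_R$, the superposition rule gives
$$b^{x_k,B_j}=b^{x_k,B_R}+\sum_{i>j}b^{x_k,B_j}(x_i)\,b^{x_i,B_R},$$
$$G^{B_j}e_z=G^{B_R}e_z+\sum_{i>j}G^{B_j}(x_i,z)\,b^{x_i,B_R}.$$
By statement 2, $\|b^{x_j,B_j}\|\ge N_*/2$ and $\|b^{x_k,B_j}\|\le2N_*$. So the initial segment of length $j$ satisfies (E2). By statements 3 and 4, it satisfies (E3).

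On the event $\mathcal A=\{4\eta N_*^2\le e^{-R}\}$ it also satisfies (E4). Reversal of the path preserves $\mathcal A$, so on at least half of $\mathcal A$ we can choose $j\ge R/2$. By (17) and Lemma 6,
$$\tfrac12\mathbb Q_R(\mathcal A)\le o(1)+\sum_{R/2\le j\le R}\big[\mathbb Q_j(\mathcal E_j)+CR/\sqrt\ell\,\big]\to0 .$$
Outside $\mathcal A$, statement 5 gives
$$\eta\|b^{x_0}\|^2\ge(3\ell^5)^{-2R}\,\eta N_*^2/4\ge\exp(-\ln^6\ell).$$
Equation (17) with $j=0$ transfers this to the original law of the phases. Spin flip invariance then replaces $x_0$ by $0$. ∎

## V. CONCLUSION

The time crystal of the random phase model extends to $h-\pi/2\simeq\pi^2/(8\ell\ln\ell)$ and ends there discontinuously. The ratio $\pi/4$ to the static threshold has a simple meaning. Each pair $\{x,\bar x\}$ carries two levels, which doubles the density of resonances. Interference between its two members reduces the mean hopping by $2/\pi$. The loops of the hypercube change neither constant.

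Several questions remain open. i) We expect $D\to1$ and $Q\to0$ for every $g>g_c$. The bounds (1) weaken as $g$ grows because of the restriction on $s$ in Lemma 4. ii) The point $g=g_c$, and values of $g$ that grow with $\ell$, are not covered. iii) We have shown that the ramp fails below the threshold, but not that it appears immediately above. iv) Independence of all the phases is essential to the proof, so nothing is claimed for two-body Ising interactions.

## APPENDIXES

**Appendix A: Averages over a single phase.—** Since $\cos h\ne0$, the one-spin kick is a product of invertible lower and upper triangular matrices. So is $V$, and its leading principal minors are therefore nonzero. Give the $k$-th configuration the complex weight $w=u^k$ and let $u\to0$. The $k$-th elementary symmetric function of the eigenvalues then has exact order $u^{k(k+1)/2}$, so the eigenvalues have distinct orders of magnitude. The discriminant is thus a nonzero polynomial in $w$, and the spectrum is almost surely simple.

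The matrices $WV$ and $U$ are conjugate by $W$, which changes no moduli. With $\tau=(V\hat b_r)(0)$,
$$(1-rWV)^{-1}e_0=\frac{\hat b_r}{1-rw_0\tau},\qquad 1-r^2|\tau|^2=\eta\|\hat b_r\|^2,$$
where the second identity is unitarity. Square a component of the first identity and average. On the left, different powers of $WV$ are orthogonal. On the right, $|1-rw_0\tau|^{-2}$ has $w_0$-average $(1-r^2|\tau|^2)^{-1}$. This gives (2).

Equation (3) is spectral averaging [20]. An eigenphase moves with velocity $|\psi_n(0)|^2$ as $\arg w_0$ increases. For all but finitely many $\omega$, exactly one $w_0$ makes $e^{i\omega}$ an eigenvalue of $WV$, and the eigenvector is $\hat b_1$ computed with the phases $e^{-i\omega}w$. Change variables from $\arg w_0$ to $\omega$ and use rotation invariance.

For (4), let $Z$ be the restriction of $r'WV$ to the configurations other than $0$, and let $\lambda=r/r'$. On these configurations,
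$$\hat b_r=\big[1-(1-\lambda)(1-\lambda Z)^{-1}\big]\hat b_{r'} ,$$
and the bracket has norm at most $2$.

Fact (Z1) is a geometric series. For (Z2), note that $|\zeta|\le|1-\lambda e^{i\theta}|^{-1}$, with $\lambda=r|\tau|$ and $\theta$ uniform. The denominator is at least $|\sin\theta|$, and at least $1$ when $\cos\theta\le0$. Hence $\Pr(|\zeta|>u)\le\pi^{-1}\arcsin(1/u)$ for $u\ge1$, and integration gives (Z2).

For (Z3), the function $\theta\mapsto|1/r-|\tau|e^{i\theta}|$ increases on $[0,\pi]$ with slope at most $1$.

For (Z4), let $u\ge2$. The event reads $\|\zeta^{-1}\alpha+\beta\|<\|\beta\|/u$. Since $|\zeta^{-1}|\le3$, it forces $\|\alpha\|\ge\|\beta\|/6$. It then confines $\zeta^{-1}$ to a set of diameter at most $12/u$, whereas $\zeta^{-1}$ is uniform on a circle of radius $1/r$.

**Appendix B: Proof of Lemma 2.—** Put $m'=m+2\nu$. Call a step of a walk a repeat if it lands on a vertex visited earlier. Bound the weight $L$ of each repeat by $2m'/\ell$. The other steps form a tree. Averaging from its leaves gives a factor $m'/\ell$ for each of them.

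Let $\mathbf E$ refer to the simple random walk $X$ from $x$, and let $N_j$ count its repeats. With $\lambda=2^{1/\theta}$, Hölder's inequality gives
$$\langle L^j(x,Y)\rangle\le m'^{\,j}\,\mathbf E[2^{N_j};X_j\in Y]\le m'^{\,j}\,(\mathbf E\lambda^{N_j})^\theta\,P^j(x,Y)^{1-\theta}.$$
It suffices to show that $\mathbf E\lambda^{N_j}\le2(1+o(1))^j$.

Let $u=\lceil\ell/\sqrt{\ln\ell}\,\rceil$ and $k=\lceil\ln\ell\rceil$. As long as no vertex has had its set of neighbours visited more than $u$ times, each step is a repeat with conditional probability at most $u/\ell$. Such walks contribute at most $(1+\lambda u/\ell)^j$.

After visiting the neighbours of a given vertex, the walk can return to them within $k$ steps only by stepping towards that vertex. This has probability at most $k(k+1)/\ell$. Among $u$ successive return times within $A\ell$ steps, at most $A\ell/k\le u/2$ exceed $k$. The remaining walks thus have probability at most
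$$2^\ell\,2^u\,[k(k+1)/\ell]^{u/2}=\exp\big[-(\tfrac12-o(1))\,\ell\sqrt{\ln\ell}\,\big].$$
This is $o(1)$ even after multiplication by $\lambda^{A\ell}$. ∎

**Appendix C: Proof of Lemma 4.—** Let $\bar\sigma$ be the mean of $\ell$ independent uniform signs. Fourier expansion on the cube gives $P^j(x,y)\le2\,\mathbf E|\bar\sigma|^j$ on either graph. The inequality $u\le e^{u-1}$ then yields
$$m^jP^j(x,y)\le4e^{\ell\Lambda(jm/\ell)},\qquad \Lambda(u)=\ln\cosh u-u/m .$$
The function $\Lambda$ is convex, vanishes at $0$, and has minimum $-I(1/m)$ at $u_*=\mathrm{artanh}(1/m)$. Put
$$n=\lfloor\ell u_*/(2m)\rfloor,\qquad \gamma=mI(1/m)/u_* .$$
Then $m^jP^j(x,y)\le4e^{-\gamma j}$ for $j\le2n$, and $2n\gamma=\ell I(1/m)+O(1)$. Lemma 2 with small $\theta$ gives constants $\gamma'>0$ and $s'>s$ such that
$$\langle L^j(x,y)\rangle\le8e^{-\gamma'j}\quad(j\le2n),\qquad 2n\gamma'\ge s'\ell .$$

Use this $n$ in (13). Since $L$ is symmetric, Cauchy–Schwarz bounds the remainder by $6\,[L^{2n}(x,x)/\eta]^{1/2}$. Its mean is at most $Ce^{-(s'-s)\ell/2}$. The terms with $R^2<j<n$ have total mean at most $Ce^{-\gamma'R^2}$. Call the sum of these two contributions $\rho(x,y)$. Then $\langle\rho(x,y)\rangle\le\ell^{-5R}$.

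For $j\le R^2$ we use $L\le3mP$. Let $d=d(x,y)\ge1$. A walk of $j$ steps from $x$ to $y$ makes $(j+d)/2$ steps towards $y$, each with at most $j$ choices. Hence
$$\sum_{j\le R^2}L^j(x,y)\le\sum_{d\le j\le R^2}(6m)^j(j/\ell)^{(j+d)/2}\le F(d),$$
because consecutive terms have ratio at most $1/2$. We conclude that, for all $x,y$,
$$f(x,y)\le F(d(x,y))+\rho(x,y).\tag{23}$$

The function $F(d(\cdot,y))$ satisfies $PF\le2F$, since $(d/\ell)F(d-1)\le F(d)$ and $F$ is nonincreasing. Therefore
$$\bar S_{xy}\le\sum_z\bar S_{xz}F(d(z,y))\le C\kappa\,F(d(x,y)).\tag{24}$$
If $x\sim y$, the same sum restricted to $z\ne x,y$ is at most $C\kappa F(2)$. This is immediate for the terms with $d(z,y)\ge2$. There are at most $\ell$ other terms. Each has $F=12m/\ell$ and $d(x,z)=2$, so $\bar S_{xz}\le C\kappa F(2)$ by (24).

Combining these bounds with (11) and (23), we find for every $B\ni x,y$ that
$$\mathrm E\,\mu^B_{xy}\le C\kappa\,F(\max\{d(x,y),2\})+\sum_z\bar S_{xz}\,\rho(y,z).$$
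There are at most $\ell^{2R+4}$ pairs within distance $R+1$ of $x_0$. By Markov's inequality, except with probability $\ell^{-R}$, both $\rho(x,y)$ and the last sum are at most $\ell^{-R-1}\le\kappa F(R)$ for all these pairs. This proves the lemma. ∎
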